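\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Sharp Noise Limit for Time-Invariant Nonadaptive Regulation of Second-Order Systems with Unknown Control Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the nonadaptive regulation scheme of Lu, Guay, Harry, Wang and Cooper for second-order nonlinear systems can do without the sign of the input gain. The regulators considered are time-invariant and locally Lipschitz, may start anywhere in a Euclidean state space, and measure the tracking error and the velocity with noise bounded by $D_1$ and $D_2$. Call a reference $r$ flat if, for some constant $a$, $|r(t)-r(s)-a(t-s)|\le 2D_1+D_2|t-s|$ for all $s,t$. Assume compact uncertainty, a nonzero gain, and steady-state signals that are polynomial in the exogenous state. If no reference is flat, we construct a regulator that achieves global exact regulation and input-to-state stability for either sign, using no states beyond the two internal models. If some reference is flat and the plant family contains damped masses with constant gains of both signs, no regulator of any order makes the closed loop ultimately bounded. For such families, noise-free measurement of the error and the velocity suffices exactly when no reference is constant, whereas noise-free measurement of the error and its derivative never suffices. For an uncertain Duffing system, the set of tolerable noise levels is found in closed form.
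\end{abstract}

\section{Introduction}

Output regulation asks for a feedback law that tracks references and rejects disturbances produced by an exosystem. Robust solutions contain an internal model of the steady-state input \cite{FW,HC}. When the frequencies of the exosystem are unknown, this model can be tuned adaptively \cite{SIM}. It can also be replaced by a fixed system with a nonlinear output map \cite{MPI,IMP,WGCB,WGB}. The attraction of such nonadaptive designs is that the whole closed loop, including the regulator, forgets its initial state.

Lu, Guay, Harry, Wang and Cooper \cite{Lu} applied this approach to second-order nonlinear uncertain systems. Their regulator is time-invariant, may be started at any state, and comes with a strict Lyapunov function. It measures the tracking error $e$ and the plant velocity $x_2$. Since $x_2$ does not vanish in steady state, one internal model reproduces the steady-state velocity and a second one the steady-state input. The sign of the input gain is not listed among the assumptions of \cite{Lu}, but the stability proof uses a positive lower bound on that gain.

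The usual remedies for an unknown sign give up at least one of these features. Nussbaum designs \cite{Nus,LH} contain a gain state that does not forget its initial value. Periodic switching functions \cite{Dra,OPH} use a discontinuous input and an additional integrator. Funnel controllers \cite{BIR} depend on time. Extremum seeking \cite{SK} needs an explicit clock, or an oscillator initialized on a circle \cite{AP}. With a clock, practical regulation by a generic internal model was obtained in \cite{WGD}, and global exponential stability for a class of globally Lipschitz systems in \cite{WGE}.

In this paper, we study the unknown sign while keeping time invariance, arbitrary initialization and robustness. First, we show that the velocity internal model can replace the clock. Its oscillation drives a ratchet that reduces the error for either sign, as long as the sensor noise cannot conceal the motion of the reference (Theorem~\ref{thm1}). The regulator has the same order as that of \cite{Lu}, but it is locally Lipschitz rather than smooth. Second, we prove a matching lower bound for plant families that contain damped masses with constant gains of both signs. Once the noise can conceal the motion, no time-invariant locally Lipschitz regulator on a Euclidean space achieves even ultimate boundedness (Theorem~\ref{thm2}). Third, for these families, measuring $x_2$ can succeed where measuring $\dot e$ always fails (Corollary~\ref{cor2}). Thus the steady-state velocity, which \cite{Lu} estimates in order to cancel it, is what makes the sign dispensable.

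Several ingredients are borrowed. The internal models and error coordinates are adapted from \cite{Lu}. Trapping the state in a moving periodic pattern goes back to \cite{Dra}, and feedback with a logarithmic phase appears in \cite{SD,WGE}. Degree obstructions to stabilization are classical \cite{KZ,Bro}, and a moving reference is known to circumvent them for wheeled vehicles \cite{SA}. To our knowledge, the reference-driven ratchet and the exact noise criterion are new.

Section~\ref{sec2} states the problems and assumptions. Section~\ref{sec3} gives the regulator and the lower bound. Section~\ref{sec4} treats the Duffing system, and Section~\ref{sec5} concludes.

\textbf{Notation:} $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and supremum norms, $\col$ stacks vectors, and $s^+=\max\{s,0\}$. For a compact interval $J$, we write $|J|$ for its length, $[\theta]_J$ for the increment of $\theta$ over $J$, and $\Var_Jp$ for the total variation of $p$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

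\section{Problem Formulation and Assumptions}\label{sec2}

Consider the plant and exosystem of \cite{Lu}, with an unmodeled disturbance $d_0$:
\begin{equation}\label{plant}
\dot x_1=x_2,\qquad \dot x_2=f(x,v,w)+b(v,w)u+d_0,\qquad \dot v=S(\sigma)v,\qquad e=x_1-h(v,w).
\end{equation}
Here $x=\col(x_1,x_2)\in\mathbb R^2$, $u\in\mathbb R$, and $w,\sigma$ are unknown constant vectors. The functions $f,b,h$ are smooth and $S$ is continuous. Put $\mu=\col(v,w,\sigma)$. Each trajectory $\mu(t)$ defines a \emph{reference} $r(t)=h(v(t),w)$, $t\in\mathbb R$.

\begin{ass}\label{a1}
The vector $\mu$ ranges over a known compact set $\mathbb M$ that is invariant under the exosystem in both time directions, and $b^*:=\min_{\mathbb M}|b|>0$.
\end{ass}

The sign $\varsigma$ of $b$ is then constant along each trajectory, but it is unknown. The regulator equations have the solution
\[
\mathbf x=\col(\mathbf x_1,\mathbf x_2)=\col(r,\dot r),\qquad \mathbf u=b^{-1}\big(\ddot r-f(\mathbf x,v,w)\big),
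\]
which we regard as continuous functions on $\mathbb M$. Write $\bm u_1=\mathbf x_2$ and $\bm u_2=\mathbf u$.

\begin{ass}\label{a2}
The functions $\bm u_1,\bm u_2$ are polynomials in $v$ of bounded degree, with coefficients depending on $(w,\sigma)$.
\end{ass}

\begin{rem}\label{r1}
Differentiation along the exosystem acts linearly on polynomials of bounded degree and depends continuously on $\sigma$. By the Cayley--Hamilton theorem, there are integers $n_1\ge2$ and $n_2\ge1$ such that each signal $\bm u_i(\mu(t))$ is annihilated by $P_{i,\mu}(d/dt)$, where $P_{i,\mu}$ is a monic polynomial of degree $n_i$ with uniformly bounded real coefficients. Any integers with this property may be used, including the generator orders of \cite{Lu}. We do not require all harmonics to be present, as \cite[Assumption~3]{Lu} does.
\end{rem}

Fix noise levels $D_1,D_2\ge0$. A bounded measurable signal $d=\col(d_0,d_1,d_2)$ is \emph{admissible} if $|d_1|\le D_1$ and $|d_2|\le D_2$. No bound on $d_0$ is prescribed. A \emph{regulator} is a system
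\begin{equation}\label{reg}
\dot\vartheta=\phi(\vartheta,y),\qquad u=\varphi(\vartheta,y),\qquad y=\col(y_1,y_2)=\col(e+d_1,\,x_2+d_2),
\end{equation}
with $\vartheta\in\mathbb R^{n_\vartheta}$ and with $\phi,\varphi$ locally Lipschitz. We consider a strong and a weak requirement. Both are imposed for all $\mu(0)\in\mathbb M$, all admissible $d$, and all initial states $x(0),\vartheta(0)$.

\begin{prob}\label{p1}
Find a regulator, a continuous map $\bm\vartheta:\mathbb M\to\mathbb R^{n_\vartheta}$, a function $\alpha\in\mathcal K_\infty$ and $\lambda>0$ such that $Z=\col(x-\mathbf x(\mu),\vartheta-\bm\vartheta(\mu))$ satisfies
\begin{equation}\label{iss}
\|Z(t)\|\le\alpha(\|Z(0)\|)\,\ee^{-\lambda t}+\alpha(\|d\|_\infty),\qquad t\ge0.
\end{equation}
\end{prob}

\begin{prob}\label{p2}
Find a regulator such that all solutions exist for $t\ge0$ and, for each $\delta\ge0$, there is $B_\delta$ with $\limsup_{t\to\infty}\|\col(x,\vartheta)\|\le B_\delta$ whenever $\|d\|_\infty\le\delta$.
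\end{prob}

A solution of Problem~\ref{p1} gives $e\to0$ when $d=0$, and it also solves Problem~\ref{p2}. The relevant property of the references is the following.

\begin{defn}
A reference $r$ is \emph{flat} at the noise levels $(D_1,D_2)$ if there is $a\in\mathbb R$ such that
\begin{equation}\label{flat}
|r(t)-r(s)-a(t-s)|\le2D_1+D_2|t-s|\qquad\text{for all }s,t\in\mathbb R.
\end{equation}
\end{defn}

If $D_1=0$, flatness means $\sup\dot r-\inf\dot r\le2D_2$. If $D_2=0$, it means $\sup r-\inf r\le 2D_1$. Without noise, only constant references are flat.

The last assumption is used only for the lower bound.

\begin{ass}\label{a3}
Each reference is generated by two trajectories $\mu_\pm(t)$ in $\mathbb M$ along which $b$ equals constants $b_-<0<b_+$, and along which $\tilde f_\pm:=f+c_\pm x_2$ is bounded in $(x,t)$ for some $c_\pm\in\mathbb R$.
\end{ass}

In words, the family contains a linearly damped mass under bounded forces, with either actuator polarity. A pendulum is an example. So is the Duffing family of \cite{Lu} once both polarities are allowed. The other members of the family are unrestricted.

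\section{Main Results}\label{sec3}

Assumption~\ref{a1} is in force throughout.

\subsection{Internal model design}

For $i=1,2$, let $M_i$ be a Hurwitz companion matrix of size $2n_i$, with ones on the superdiagonal and characteristic polynomial $m_i$. Let $N_i=\col(0,\dots,0,1)$. Fix $\lambda_0\in(0,1/2]$ such that both matrices $M_i+2\lambda_0I$ are Hurwitz. The continuous maps
\[
\bm\eta_i^\star(\mu(t))=\int_0^\infty \ee^{M_is}N_i\,\bm u_i(\mu(t-s))\,ds
\]
satisfy $\dot{\bm\eta}_i^\star=M_i\bm\eta_i^\star+N_i\bm u_i$. The next lemma is auxiliary. Output maps that tolerate missing harmonics were already studied in \cite{IMP}.

\begin{lem}\label{l1}
Under Assumption~\ref{a2}, there are bounded, globally Lipschitz functions $\chi_i$ with $\chi_i(\bm\eta_i^\star(\mu))=\bm u_i(\mu)$ on $\mathbb M$.
\end{lem}

\begin{proof}
Drop the index $i$, and let $q_\mu(t)$ be the first entry of $\bm\eta^\star(\mu(t))$. Then $\bm\eta^\star=\col(q_\mu,\dots,q_\mu^{(2n-1)})$, $m(d/dt)q_\mu=\bm u$ and $P_\mu(d/dt)q_\mu=0$. For $\mu,\mu'\in\mathbb M$, this gives
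\[
\bm u(\mu)-\bm u(\mu')=\big[(m-P_\mu P_{\mu'})(d/dt)\,(q_\mu-q_{\mu'})\big](0).
\]
The polynomial $m-P_\mu P_{\mu'}$ has degree less than $2n$ and uniformly bounded coefficients. Hence $|\bm u(\mu)-\bm u(\mu')|\le L\|\bm\eta^\star(\mu)-\bm\eta^\star(\mu')\|$ for some $L$. Let $\chi(\eta)$ be $\min_\mu\{\bm u(\mu)+L\|\eta-\bm\eta^\star(\mu)\|\}$, truncated at $\pm\max|\bm u|$.
\end{proof}

We use the internal models
\begin{equation}\label{im}
\dot\eta_1=M_1\xi+N_1y_2,\qquad \xi:=\eta_1-N_1y_1,\qquad \dot\eta_2=M_2\eta_2+N_2u.
\end{equation}
They differ from those of \cite{Lu} only by the term $N_1y_1$, which makes $\xi$ independent of the control.

\subsection{Error dynamics}

Define $\bar x_2=x_2-\mathbf x_2$, $\bar f=f(x,v,w)-f(\mathbf x,v,w)$, $\bar u=u-\chi_2(\eta_2)$, and
\[
\zeta=\bar x_2+e,\qquad \bar\eta_1=\eta_1-\bm\eta_1^\star-N_1e,\qquad \bar\eta_2=\eta_2-\bm\eta_2^\star-b^{-1}N_2\bar x_2 .
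\]
Since $\dot{\bar x}_2=\bar f+d_0+b(u-\mathbf u)$, we obtain
\begin{subequations}
\begin{align}
\dot{\bar\eta}_1&=M_1\bar\eta_1-M_1N_1d_1+N_1d_2,\label{ea}\\
\dot e&=-e+\zeta,\label{eb}\\
\dot{\bar\eta}_2&=M_2\bar\eta_2+\Big(b^{-1}M_2-\frac{d(b^{-1})}{dt}I\Big)N_2\bar x_2-b^{-1}N_2(\bar f+d_0),\label{ec}\\
\dot\zeta&=\Delta+b\bar u,\qquad \Delta:=\bar f+\bar x_2+d_0+b\big(\chi_2(\eta_2)-\mathbf u\big).\label{ed}
\end{align}
\end{subequations}
The regulator has access to
\begin{equation}\label{nu}
\hat\zeta:=y_1+y_2-\chi_1(\xi)=\zeta+\nu,\qquad \nu=d_1+d_2+\mathbf x_2-\chi_1(\xi).
\end{equation}
Put $X=\col(\bar\eta_1,e,\bar\eta_2,\zeta)$ and $X_0=\|X(0)\|$. With $\bm\vartheta=\col(\bm\eta_1^\star,\bm\eta_2^\star)$, the norms of $X$ and $Z$ are equivalent uniformly on $\mathbb M$. It therefore suffices to prove \eqref{iss} for $X$.

The signal $\xi=\bm\eta_1^\star+\bar\eta_1-N_1d_1$ is determined for all $t\ge0$ by \eqref{ea}. Since $2n_1\ge4$, its first two entries are absolutely continuous, and
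\begin{equation}\label{xi}
\dot\xi_1=\xi_2,\qquad \dot\xi_2=\xi_3,\qquad m_1(d/dt)\xi_1=\dot r+d_2-\dot d_1 ,
\end{equation}
where the last identity holds in the sense of distributions. By \eqref{ea}, there is $B>0$, independent of the trajectory, with $\|\xi(t)\|\le\frac B2(1+X_0\ee^{-2\lambda_0t})$. Hence
\[
\|\xi(t)\|\le B\qquad\text{for }t\ge t^*:=(2\lambda_0)^{-1}\ln\max\{1,X_0\}.
\]
The next lemma says that admissible noise cannot bring $\xi_1$ to rest.

\begin{lem}\label{l2}
If no reference is flat, there is $T>0$, independent of the trajectory, such that $\int_J\xi_2^+\,dt\ge|J|/T-1$ for every compact interval $J\subset[t^*,\infty)$.
\end{lem}

\begin{proof}
It suffices to find $T$ such that the integral is at least one whenever $|J|=T$. Suppose there is none. For each integer $j\ge1$, choose a trajectory and an interval of length $2j^2$ on which $\|\xi\|\le B$ and $\int\xi_2^+<1$. On this interval,
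\[
\int|\xi_2|=2\int\xi_2^+-\int\dot\xi_1\le2+2B .
\]
So $\xi_1$ has variation at most $(2+2B)/j$ on some subinterval of length $2j$. Shift time so that this subinterval is $[-j,j]$.

Along a subsequence, $\xi_1$ converges locally uniformly to a constant $q$, and $\mu(0)$ converges in $\mathbb M$. The noises, extended by zero, converge weak-$*$ in $L^\infty(\mathbb R)$ along a further subsequence, and their limits obey the same bounds. In the limit, \eqref{xi} gives $\dot r+d_2-\dot d_1=a$ on $\mathbb R$, with $a=m_1(0)q$. Thus $r(t)-at=d_1(t)-\int_0^td_2+\text{const}$ almost everywhere. Since $r$ is continuous, \eqref{flat} follows. This is a contradiction.
\end{proof}

\subsection{Nonadaptive robust output regulation}

Suppose that no reference is flat. With $B$ and $T$ as above, set
\[
\epsilon=\frac1{408T},\qquad \tau=\frac{\epsilon}{2B},\qquad \omega=\frac{136\pi T}{\tau},\qquad \kappa=34\pi+\omega,\qquad \lambda=\min\Big\{\lambda_0,\frac{\omega}{4T\kappa}\Big\}.
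\]
Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. The control law is
\begin{subequations}\label{law}
\begin{align}
u&=\chi_2(\eta_2)+k(|\hat\zeta|)\,\hat\zeta\,W\big(\kappa\ln|\hat\zeta|,\xi\big),\label{lawa}\\
W(\theta,\xi)&=\psi(\xi_2/\epsilon)\sin(\theta+\omega\xi_1)+\big(1-\psi(\xi_2/\epsilon)\big)\sin3\theta ,
\end{align}
\end{subequations}
where $k$ is a smooth, positive, nondecreasing function chosen below. The last term of \eqref{lawa} is set to zero at $\hat\zeta=0$. It is continuous, and its derivatives off $\hat\zeta=0$ are bounded on bounded sets. Hence it is locally Lipschitz.

The mechanism is as follows. For either sign of $b$, each period of $W$ contains a band in which the feedback is strongly stabilizing, and $\ln|\zeta|$ cannot cross this band upward. While $\xi_2\ge\epsilon$, the bands travel downward and carry $\ln|\zeta|$ with them. While $\xi_2\le0$, a standing pattern holds it in place. The two patterns use different harmonics, so the bands do not disappear during the changeover.

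To make this precise, call an absolutely continuous function $\theta$ \emph{blocked} on $J$ if
\begin{equation}\label{block}
\dot\theta(t)\le-\omega B\quad\text{for almost every $t\in J$ with}\quad \varsigma W(\theta(t),\xi(t))\le-\tfrac14 .
\end{equation}
Call a time interval \emph{good} if, on each of its compact subintervals $J$, every blocked function satisfies
\begin{equation}\label{good}
[\theta]_J\le\kappa(1-\lambda|J|).
\end{equation}

\begin{lem}\label{l3}
For either value of $\varsigma$, the interval $[t^*,\infty)$ is good. The interval $[0,t^*]$ splits into good intervals whose number is bounded by a nondecreasing function of $X_0$.
\end{lem}

\begin{proof}
Put $p=\psi(\xi_2/\epsilon)\ee^{\imath\omega\xi_1}$, so that $W=\operatorname{Im}(p\,\ee^{\imath\theta})+(1-|p|)\sin3\theta$. This expression is $3$-Lipschitz in $\theta$ and $2$-Lipschitz in $p$. It changes sign when $\theta$ is shifted by $\pi$, and its mean square over a period is $(|p|^2+(1-|p|)^2)/2\ge1/4$. Therefore $\min_\theta\varsigma W\le-1/2$ for every $p$.

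Let $\theta$ be blocked on $I=[t_0,t_1]$, and first suppose that $\Var_Ip\le1/16$. Choose $\theta^*\in(\theta(t_0),\theta(t_0)+2\pi]$ with $\varsigma W(\theta^*,\xi(t_0))\le-1/2$. Throughout $I$, we have $\varsigma W\le-1/4$ at all phases within $1/24$ of $\theta^*$. By \eqref{block}, $\theta$ cannot rise above $\theta^*$, so $[\theta]_I\le2\pi$. Subdividing a general interval $I$ gives
\begin{equation}\label{loss}
[\theta]_I\le2\pi(1+16\Var_Ip).
\end{equation}

Now let $I\subset[t^*,\infty)$ and $|I|\le\tau$, so that $\Var_I\xi_2\le\epsilon/2$. There are two cases.

If $\xi_2\ge\epsilon$ throughout $I$, then $W=\sin(\theta+\omega\xi_1)$. Since $\xi_2\le B$, the function $\theta+\omega\xi_1$ has nonpositive derivative whenever it is near a minimizer of $\varsigma\sin(\cdot)$. It therefore increases by at most $2\pi$, and $[\theta]_I\le2\pi-\omega\int_I\xi_2^+$.

Otherwise $\xi_2\le2\epsilon$ throughout $I$. Since $p=0$ when $\xi_2\le0$, we have $\Var_Ip\le1+2\omega\epsilon|I|$. Then \eqref{loss} gives $[\theta]_I\le34\pi+64\pi\omega\epsilon|I|$, while $\int_I\xi_2^+\le2\epsilon|I|$.

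Because $64\pi+2<204$, both cases yield
\[
[\theta]_I\le34\pi+204\,\omega\epsilon|I|-\omega\int_I\xi_2^+ .
\]
Split a compact interval $J\subset[t^*,\infty)$ into at most $1+|J|/\tau$ such pieces. Lemma~\ref{l2} gives
\[
[\theta]_J\le34\pi+\omega+\Big(\frac{34\pi}{\tau}+204\,\omega\epsilon-\frac\omega T\Big)|J|=\kappa-\frac{\omega}{4T}|J| ,
\]
which proves \eqref{good}.

On $[0,t^*]$ we have $|\dot p|\le(2/\epsilon+\omega)B\max\{1,X_0\}$. Split this interval into pieces of length at most one on which $\Var p\le1/16$. Their number is bounded in terms of $X_0$. Each piece is good, because $2\pi\le\kappa/2\le\kappa(1-\lambda|J|)$ when $|J|\le1$.
\end{proof}

\begin{lem}\label{l4}
Let $\Gamma$ be positive and nondecreasing, and suppose that
\begin{equation}\label{gain}
k(s/2)\ge16\,(\Gamma(s)+B)/b^*,\qquad s\ge0 .
\end{equation}
Let $[t_0,t_1]$ lie in a good interval, and let $R(t)=R_0\ee^{-\lambda(t-t_0)}+R_1$ with $R_0\ge0$ and $R_1>0$. If $|\zeta(t_0)|\le R(t_0)$ and
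\begin{equation}\label{hyp}
|\nu|\le R/(48\kappa),\qquad |\Delta|\le\Gamma(R)R\qquad\text{on }[t_0,t_1],
\end{equation}
then $|\zeta(t_1)|<3R(t_1)$.
\end{lem}

\begin{proof}
We may assume $|\zeta(t_1)|>R(t_1)$. Let $t'$ be the last time before $t_1$ at which $|\zeta|=R$. On $J=[t',t_1]$, put $\theta=\kappa\ln|\zeta|$. By \eqref{hyp}, on $J$ we have
\[
\hat\zeta/\zeta\ge\tfrac12,\qquad \big|\kappa\ln|\hat\zeta|-\theta\big|\le\tfrac1{24},\qquad |\Delta|\le\Gamma(|\zeta|)|\zeta| .
\]
Whenever $\varsigma W(\theta,\xi)\le-1/4$, it follows that $\varsigma W(\kappa\ln|\hat\zeta|,\xi)\le-1/8$. At almost all such times, \eqref{ed} gives
\[
\dot\theta\le\kappa\Big(\Gamma(|\zeta|)-\frac{b^*}{16}k(|\zeta|/2)\Big)\le-\kappa B\le-\omega B .
\]
So $\theta$ is blocked on $J$. By \eqref{good}, $|\zeta(t_1)|\le\ee^{1-\lambda|J|}R(t')\le\ee\,R(t_1)<3R(t_1)$.
\end{proof}

We use this lemma as follows. Suppose that $|\zeta(t_0)|\le R(t_0)$, and that \eqref{hyp} holds for as long as $|\zeta|\le3R$. Then $|\zeta|$ cannot reach $3R$ within the good interval, since the first such time would contradict the lemma.

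\begin{thm}\label{thm1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose that no reference is flat. Then there is a gain function $k$ for which the regulator \eqref{im}, \eqref{law}, of order $2n_1+2n_2$, solves Problem~\ref{p1}. The function $\alpha$ can be taken linear near zero.
\end{thm}

\begin{proof}
Put $z=|e|+|\zeta|$ and $\delta=\|d\|_\infty$. Then $|\bar x_2|\le z$, and $|\bar f|\le\gamma(z)z$ for a nondecreasing function $\gamma$. Below we construct a function $\Gamma_1$ and a constant $\Gamma_2$, neither of which depends on $k$. We choose $k$ to satisfy \eqref{gain} with $\Gamma=\Gamma_1+\Gamma_2$.

Every function $R$ as in Lemma~\ref{l4} obeys $R(s)\le\ee^{\lambda(t-s)}R(t)$ for $s\le t$. Since $\lambda\le1/2$, equation \eqref{eb} gives
\begin{equation}\label{ten}
|e(t_0)|\le R(t_0)\ \text{ and }\ |\zeta|\le3R\text{ on }[t_0,t]\quad\Longrightarrow\quad |e|\le7R\ \text{ and }\ z\le10R\text{ on }[t_0,t].
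\end{equation}

\emph{Step 1: a global bound.} Because $\chi_1$ and $\chi_2$ are bounded, there are constants with $|\nu|\le\bar\nu$ and $|b(\chi_2-\mathbf u)|\le\bar\chi$. On a good interval starting at $t_0$, take
\[
R(t)=z(t_0)\ee^{-\lambda(t-t_0)}+1+48\kappa\bar\nu+\delta .
\]
For as long as $|\zeta|\le3R$, \eqref{ten} gives $|\Delta|\le\Gamma_1(R)R$, where $\Gamma_1(s)=10\gamma(10s)+11+\bar\chi$. Hence $z\le10R$ on the whole good interval, as far as the solution exists. Equations \eqref{ea} and \eqref{ec} then exclude finite escape.

Concatenating the intervals of Lemma~\ref{l3} gives
\begin{equation}\label{zb}
z(t)\le\big(G_1(X_0)\ee^{-\lambda t}+C_1\big)(1+\delta),\qquad t\ge0 .
\end{equation}
Here $C_1=10(1+48\kappa\bar\nu)$, and $G_1$ is positive, nondecreasing and independent of $k$.

The input in \eqref{ec} is bounded by a constant times $(1+\gamma(z))z+\delta$. A bound $z\le A\ee^{-\lambda t}+A'$ implies
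\[
\gamma(z)z\le2A\gamma(2A)\ee^{-\lambda t}+2A'\gamma(2A') .
\]
So \eqref{ea}, \eqref{ec} and \eqref{zb} provide a nondecreasing function $G$ with
\begin{equation}\label{crude}
\|X(t)\|\le G(X_0+\delta)\ee^{-\lambda t}+G(\delta).
\end{equation}

\emph{Step 2: a linear bound for $\delta\le1$.} Define
\[
t^\circ=t^\circ(X_0)=\max\Big\{t^*,\ \lambda^{-1}\ln\frac{G_1(X_0)}{G_1(1)}\Big\}.
\]
This time is nondecreasing in $X_0$ and equals zero for $X_0\le1$. For $t\ge t^\circ$, \eqref{zb} gives $z\le z^*:=2(G_1(1)+C_1)$, and therefore $|\bar f|\le\gamma(z^*)z$. With an arbitrary $\varepsilon'>0$, take
\[
R(t)=C_2\big(\|X(t^\circ)\|\ee^{-\lambda(t-t^\circ)}+\delta\big)+\varepsilon' .
\]
By \eqref{nu} and Lemma~\ref{l1}, $|\nu|$ is at most a constant times $\|\bar\eta_1\|+\delta$. By \eqref{ea}, we can thus fix $C_2\ge1$ so that $\|\bar\eta_1\|\le R$ and $|\nu|\le R/(48\kappa)$ for $t\ge t^\circ$.

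For as long as $|\zeta|\le3R$, \eqref{ten} gives $z\le10R$, and \eqref{ec} bounds $\|\bar\eta_2\|$ by a constant times $R$. If $L$ is a Lipschitz constant of $\chi_2$, then $|\chi_2(\eta_2)-\mathbf u|\le L(\|\bar\eta_2\|+z/b^*)$. Thus $|\Delta|\le\Gamma_2R$, with $\Gamma_2$ independent of $k$ and $\varepsilon'$. Apply Lemma~\ref{l4} on $[t^\circ,\infty)$ and let $\varepsilon'\to0$. For a constant $C_3\ge1$, we obtain
\begin{equation}\label{fine}
\|X(t)\|\le C_3\big(\|X(t^\circ)\|\ee^{-\lambda(t-t^\circ)}+\delta\big),\qquad t\ge t^\circ .
\end{equation}

\emph{Step 3: the final estimate.} Choose $\alpha\in\mathcal K_\infty$, linear near zero, with $\alpha(s)\ge C_3s$ for all $s$ and $\alpha(s)\ge2C_3G(2s)\ee^{\lambda t^\circ(s)}$ for $s\ge1$. We check that $\|X(t)\|\le\alpha(X_0)\ee^{-\lambda t}+\alpha(\delta)$.

If $X_0,\delta\le1$, this follows from \eqref{fine}. If $\delta\le1<X_0$, then \eqref{crude} gives $\|X\|\le2G(2X_0)$ up to time $t^\circ$, and \eqref{fine} applies afterwards. If $\delta>1$, then \eqref{crude} bounds $\|X(t)\|$ by $G(2X_0)\ee^{-\lambda t}+G(\delta)$ when $X_0\ge\delta$, and by $2G(2\delta)$ when $X_0<\delta$.
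\end{proof}

\begin{cor}\label{cor1}
If Assumption~\ref{a1} holds and no reference is flat, then Problem~\ref{p2} is solved by a $C^\infty$ regulator of order four.
\end{cor}

\begin{proof}
Take $M_1$ of size four, put $\chi_1=\chi_2=0$, and omit $\eta_2$. Multiply \eqref{lawa} by a smooth function of $\hat\zeta$ that vanishes near zero and equals one for $|\hat\zeta|\ge1/2$. Lemmas~\ref{l2} and~\ref{l3} do not use Assumption~\ref{a2}. Step~1 needs only the bounds $\bar\nu,\bar\chi$, and it uses the control law only where $|\zeta|\ge R\ge1$, hence $|\hat\zeta|\ge1/2$. So \eqref{zb} still holds, and with \eqref{ea} it proves the claim.
\end{proof}

\subsection{A matching lower bound}

We now show that a flat reference allows the noise to make the closed loop autonomous. This requires a velocity noise with bounded derivative, which the classical taut string construction provides (see, e.g., \cite{DK}).

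\begin{lem}\label{l5}
If a reference satisfies \eqref{flat}, there are a $C^1$ function $d_1$ and a globally Lipschitz function $d_2$ with $|d_1|\le D_1$, $|d_2|\le D_2$ and $\dot r+d_2-\dot d_1=a$.
\end{lem}

\begin{proof}
Put $\varrho(t)=r(t)-at$ and $H=\sup|\ddot r|$. For an integer $m\ge1$ and $|j|\le m^2$, let $\varrho_j=\varrho(j/m)$. Minimize $\sum_j(g_{j+1}-g_j)^2$ subject to $|g_j-\varrho_j|\le D_1$. Write $s_j=g_{j+1}-g_j$, with $s_j=0$ beyond the two ends. Optimality gives
\[
s_j>s_{j-1}\ \Rightarrow\ g_j=\varrho_j+D_1,\qquad s_j<s_{j-1}\ \Rightarrow\ g_j=\varrho_j-D_1 .
\]
Comparison with the second differences of $\varrho$ shows that $|s_j-s_{j-1}|\le H/m^2$ at interior nodes.

If $s=\max_js_j>0$, take a maximal run $s_i=\dots=s_{l-1}=s$. Then $g_i=\varrho_i+D_1$ and $g_l=\varrho_l-D_1$, so \eqref{flat} gives
\[
(l-i)s=\varrho_l-\varrho_i-2D_1\le D_2(l-i)/m .
\]
Together with the symmetric argument, this proves $|s_j|\le D_2/m$ for all $j$.

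As $m\to\infty$, a subsequence of the piecewise linear interpolants converges locally uniformly to a function $g$ with $|g-\varrho|\le D_1$. In the sense of distributions, $|\dot g|\le D_2$ and $|\ddot g|\le H$. Take $d_1=\varrho-g$ and $d_2=-\dot g$.
\end{proof}

The next fact is classical \cite{KZ}. We include its short proof.

\begin{lem}\label{l6}
Let $F$ be a locally Lipschitz vector field on $\mathbb R^m$. Suppose that all solutions exist for $t\ge0$ and satisfy $\limsup_{t\to\infty}\|Y(t)\|\le B'$ for one constant $B'$. Then $F/\|F\|$ has degree $(-1)^m$ on every sufficiently large sphere centered at the origin.
\end{lem}

\begin{proof}
Let $\Phi_t$ be the flow and $U$ the open ball of radius $B'+1$. By compactness and continuous dependence, there is $T_0$ such that every orbit starting in $\overline U$ lies in $U$ at some time in $[1,T_0]$. All these orbits therefore stay in the compact set $K=\bigcup_{0\le t\le T_0}\Phi_t(\overline U)$.

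Take a sphere that strictly encloses $K$. By compactness again, some $\Phi_{T_1}$ maps it into $K$. No equilibrium or periodic orbit meets the sphere. Hence $(\Phi_t(Y)-Y)/t$, $0<t\le T_1$, extended by $F(Y)$ at $t=0$, is a homotopy without zeros on the sphere. Since $\|\Phi_{T_1}(Y)\|<\|Y\|$ there, its endpoint is homotopic to $-Y$ without zeros.
\end{proof}

\begin{thm}\label{thm2}
Let Assumptions~\ref{a1} and~\ref{a3} hold. If some reference is flat, then no regulator \eqref{reg}, of any order, solves Problem~\ref{p2}.
\end{thm}

\begin{proof}
Suppose that a regulator solves Problem~\ref{p2}. Fix a flat reference, the noises of Lemma~\ref{l5}, and the trajectories $\mu_\pm$ of Assumption~\ref{a3}. Consider the two autonomous systems
\begin{equation}\label{aut}
\dot y_1=y_2-a,\qquad \dot y_2=-c_\pm(y_2-a)+b_\pm\varphi(\vartheta,y),\qquad \dot\vartheta=\phi(\vartheta,y),
\end{equation}
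and denote their vector fields by $F_\pm$. Given a maximal forward solution of either system, define
\[
x_1=y_1-d_1+r,\qquad x_2=y_2-d_2,\qquad d_0=-\tilde f_\pm(x,t)-c_\pm(d_2-a)-\dot d_2 .
\]
Set $d_0=0$ after the maximal time if that time is finite. Direct differentiation gives
\[
\dot x_1=x_2,\qquad \dot x_2=-c_\pm x_2+\tilde f_\pm+b_\pm\varphi+d_0 .
\]
So $(x,\vartheta)$ solves the closed loop \eqref{plant}, \eqref{reg} along $\mu_\pm$. The signal $d$ is admissible, and $\|d\|_\infty$ has a bound that does not depend on the solution. By the requirement of Problem~\ref{p2}, both systems \eqref{aut} satisfy the hypothesis of Lemma~\ref{l6}. Thus $F_+$ and $F_-$ have the same nonzero degree on a large sphere.

On the other hand,
\[
F_\pm=L_\pm\col(y_2-a,\varphi,\phi),\qquad L_\pm=\begin{bmatrix}1&0&0\\-c_\pm&b_\pm&0\\0&0&I\end{bmatrix}.
\]
Hence $F_-=L_-L_+^{-1}F_+$, and $\det(L_-L_+^{-1})=b_-/b_+<0$. The two degrees are therefore opposite, a contradiction.
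\end{proof}

\begin{cor}\label{cor2}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] Each of Problems~\ref{p1} and~\ref{p2} is solvable if and only if no reference is flat.
\item[(ii)] If $y$ is replaced by the noise-free measurement $(e,x_2)$ or $(e,x_1,x_2)$, each problem is solvable if and only if no reference is constant.
\item[(iii)] If $y$ is replaced by the noise-free measurement $(e,\dot e)$, neither problem is solvable, whatever the references are.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) combines Theorems~\ref{thm1} and~\ref{thm2}. Part (ii) is the case $D_1=D_2=0$. The extra measurement $x_1$ does not affect necessity, because for a constant reference $x_1=e+r$ is the same function of $e$ along $\mu_+$ and $\mu_-$. For (iii), the measurement $(e,\dot e)$ equals $y$ with $d_1=0$ and $d_2=-\dot r$. The proof of Theorem~\ref{thm2} then applies to any reference, with $a=0$.
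\end{proof}

\begin{rem}
The noise limit is caused by the unknown sign and time invariance together. Replace $W$ by $-\varsigma$ if the sign is known, or by $\sin(\theta+2\pi t)$ if a clock is allowed. In \eqref{law}--\eqref{good} and \eqref{gain}, use $B=1$, $\omega=\kappa=2\pi$ and $\lambda=\lambda_0$. Then $[0,\infty)$ is good without Lemma~\ref{l2}, and the proof of Theorem~\ref{thm1} gives \eqref{iss} for any prescribed $D_1,D_2$. Theorem~\ref{thm2} shows that such a clock cannot be generated inside a regulator that must work from every point of $\mathbb R^{n_\vartheta}$ and remain ultimately bounded.
\end{rem}

\begin{rem}
Theorem~\ref{thm2} needs some condition on the plants, since $u=0$ solves Problem~\ref{p2} for an exponentially stable linear plant. It does not exclude adaptive regulators whose states have bounds depending on the initial condition. Theorem~\ref{thm1} is a solvability result: the constant $T$ comes from a compactness argument, and the gains have not been optimized.
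\end{rem}

\section{Application to the Duffing System}\label{sec4}

Consider the example of \cite{Lu} with unknown actuator polarity:
\[
\dot x_1=x_2,\qquad \dot x_2=-c_3x_2-c_1x_1-c_2x_1^3+bu+v_2+d_0,\qquad \dot v=\begin{bmatrix}0&\sigma\\-\sigma&0\end{bmatrix}v,\qquad e=x_1-v_1 .
\]
Let $c_i\in[-2,2]$, $\sigma\in[0.1,2]$, $b\in\{-1,1\}$ and $0<A_0\le\|v\|\le A_1$. Assumptions~\ref{a1} and~\ref{a2} hold, and the annihilating polynomials are $s^2+\sigma^2$ and $(s^2+\sigma^2)(s^2+9\sigma^2)$. The regulator of Theorem~\ref{thm1} therefore has order $12$, as in \cite{Lu}. Assumption~\ref{a3} holds because $c_1=c_2=0$ is allowed.

Each reference is a sinusoid of amplitude $A=\|v\|$. If \eqref{flat} holds with slope $a$, a shift by half a period shows that it holds with $-a$, and hence with slope zero. The reference is therefore flat exactly when
\[
\max_{0\le s\le\pi/2}\big(A\sin s-D_2s/\sigma\big)\le D_1 .
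\]
The left side is nondecreasing in $A$ and $\sigma$, so the worst case is $A=A_0$, $\sigma=0.1$. By Corollary~\ref{cor2}, each of Problems~\ref{p1} and~\ref{p2} is solvable if and only if
\[
\beta:=\frac{10D_2}{A_0}<1\qquad\text{and}\qquad D_1<A_0\Big(\sqrt{1-\beta^2}-\beta\arccos\beta\Big).
\]
For $A_0=1$ and $D_2=0.05$, the threshold for $D_1$ is $\sqrt3/2-\pi/6\approx0.342$. Below it, twelve states give \eqref{iss}. At or above it, no finite number of states gives ultimate boundedness.

The set of initial exogenous states used in \cite{Lu} also contains $v=0$. For $v=0$ and $c_1=c_2=0$, the proof of Theorem~\ref{thm2} uses $d\equiv0$, and $x_1=e$. With that set, no regulator of the form considered in \cite{Lu} can be globally asymptotically stabilizing for both polarities, even without noise or disturbances.

\section{Conclusion}\label{sec5}

For second-order systems with compact uncertainty, nonzero gain and polynomial steady-state signals, the control direction need not be known if the sensor noise cannot conceal the motion of the reference. A time-invariant locally Lipschitz regulator then achieves exact regulation and input-to-state stability with no states beyond the two internal models. For families containing damped masses with constant gains of both signs, this condition is also necessary, even for ultimate boundedness. Smooth regulators attain the same limit for ultimate boundedness. Whether they can also attain the estimate \eqref{iss} under the excitation hypothesis of \cite{Lu} is left open.

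\end{document}
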